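# A One-Step Proof of the Complete Description of the Pairwise Trace Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kececioglu, Lenhof, Mehlhorn, Mutzel, Reinert and Vingron proved that, for two sequences, the trivial and clique inequalities completely describe the Maximum Trace polytope. This note gives a short direct proof. Given a vertex of the polytope defined by these inequalities, take the minimal edges of its support in the conflict order. They form a trace whose incidence vector satisfies with equality every inequality that is tight at the vertex, so the two vectors coincide. The choice of minimal elements is classical. The simplification is that it is made only once, with no shifting of weight, induction, height function or min-max theorem.

*Key words:* Sequence Alignment; Maximum Trace; Polyhedral Combinatorics; Chain Polytope

## 1 Introduction

Sequence alignment is a basic tool for comparing biological molecules, and it is usually carried out by dynamic programming. Kececioglu et al. [8], continuing the work of Reinert et al. [12], developed an alternative based on linear programming. The central structural result of their paper is a complete linear description of the Maximum Trace polytope of two sequences [8, Theorem 14]. Combined with their separation routine, it yields a polynomial time algorithm for pairwise alignment. This note gives a simpler proof of that theorem, for every alignment graph on two sequences.

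### Graphs, traces and cliques

An *alignment* of two strings $S_1,S_2$ writes them in two rows of equal length by inserting gap symbols. An *alignment graph* $G=(V,E)$ is a bipartite graph whose edges join positions of $S_1$ to positions of $S_2$. An alignment *realizes* an edge if it puts both endpoints in one column. A *trace* is a set of edges that are all realized by one alignment.

The *Maximum Trace Problem* (MT) asks for a trace of largest total weight. Its polytope is

$$P_{\mathcal T}(G)=\operatorname{conv}\{\chi^T \mid T\subseteq E \text{ is a trace}\},$$

where $\chi^T\in\{0,1\}^E$ is the incidence vector of $T$.

Two edges are *in conflict* if they cross or share exactly one endpoint. A *clique* is a set of pairwise conflicting edges, and a single edge counts as a clique. Write $x(C)=\sum_{e\in C}x_e$. The theorem states that $P_{\mathcal T}(G)$ consists of the nonnegative vectors $x$ with $x(C)\le 1$ for every maximal clique $C$.

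### Earlier proofs

The proof in [8] assumes a fractional vertex and chooses an objective function that is maximized only there. It represents cliques as paths in a grid, constructs two cuts in the subgraph of tight paths, and moves weight from one cut to the other. A second proof sketched in [8] uses total dual integrality and a min-max theorem of Pevzner and Waterman [11], which rests on Dilworth's theorem.

Conflict is comparability in a partial order, so the theorem also follows from older results. One is the description of the stable set polytope of a perfect graph, due to Fulkerson [5], Lovász [9] and Chvátal [3]. Another is Stanley's description of the vertices of the chain polytope of a poset [14]. Quoting either result only moves the work elsewhere. The shortest complete arguments that I know from this literature are the following two.

The first uses heights, as in Stanley's transfer map [14] and the interval representation of Cardinal et al. [2]. Let $h(e)$ be the largest $x$-weight of a chain ending in $e$. One checks that the intervals $(h(e)-x_e,\,h(e)]$ lie in $(0,1]$ and are disjoint for comparable elements. The elements whose intervals contain a given $t$ then form an antichain, and averaging over $t$ recovers $x$.

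The second uses peeling, a weighted form of Mirsky's argument [10]. One subtracts from $x$ a suitable multiple of the incidence vector of the minimal elements of its support, bounds the weight of every chain in the remainder, and repeats. This idea underlies the laminar decomposition of Kahn and Kim [7] and Fourier's decomposition of lattice points of marked chain polytopes [4]. The minimal elements of a poset meet every maximal chain. This is the property abstracted in the strongly perfect graphs of Berge and Duchet [1] and used for weighted colouring by Hoàng [6].

Peeling is the closest predecessor of the proof below, and I take the choice of minimal elements from it. The point of this note is that at a vertex nothing has to be subtracted: the tight inequalities show at once that the first antichain is the vertex itself.

### Guide to the paper

Section 2 identifies traces with antichains. Section 3 recalls two textbook facts about vertices and proves the theorem. Section 4 compares the proof with its predecessors. No result of [8], and no theorem about posets or perfect graphs, is used.

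## 2 An order-theoretic characterization of traces

Let $start(e)$ and $end(e)$ be the positions of the endpoints of an edge $e$ in $S_1$ and $S_2$. The following order is the one used in [8].

**Definition 1** *For $e,f\in E$ write $e\prec f$ if*

$$start(e)\ge start(f)\quad\text{and}\quad end(e)\le end(f),$$

*and at least one of the two inequalities is strict.*

This relation is irreflexive and transitive. Two edges are comparable exactly when they are in conflict, so the cliques are the chains of $(E,\prec)$. Two distinct edges are incomparable exactly when they have the same endpoints or one lies strictly to the left of the other in both strings.

**Lemma 2** *A set $T\subseteq E$ is a trace if and only if it is an antichain of $(E,\prec)$.*

**Proof.** Suppose that one alignment realizes two edges. If it does so in the same column, they have the same endpoints. Otherwise one lies strictly to the left of the other in both strings. In either case they are incomparable.

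Conversely, the distinct endpoint pairs of an antichain can be listed so that both coordinates strictly increase. Give each pair a column, in this order. Insert each remaining letter at its proper place in its string, in a new column opposite a gap. The resulting alignment realizes the antichain and aligns no other pair of letters. $\square$

## 3 Studying the polytope

### 3.1 Mathematical preliminaries

An inequality is *tight* at a vector if the vector satisfies it with equality. Only the following two facts from linear programming are needed.

**Theorem 3** [13, Chapter 8] *Let $P\subseteq\mathbb R^E$ be the solution set of a finite system of linear inequalities, and suppose that $P$ is bounded.*

*(a) $P$ is the convex hull of its vertices.*

*(b) If $x$ is a vertex of $P$, and every inequality of the system that is tight at $x$ is also tight at $y\in\mathbb R^E$, then $y=x$.*

Part (b) is the usual statement that a vertex is the unique solution of its tight constraints.

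### 3.2 The structure of the MT polytope

**Theorem 4** [8, Theorem 14] *For every alignment graph $G=(V,E)$ on two sequences, $P_{\mathcal T}(G)$ is the solution set of*

$$x_e\ge 0\qquad\text{for all } e\in E, \tag{1}$$

$$x(C)\le 1\qquad\text{for all maximal cliques } C. \tag{2}$$

The inequalities (2) with $|C|\ge2$ are the *clique inequalities* of [8]. Those with $|C|=1$ are the bounds $x_e\le1$ for edges without conflicts, which together with (1) are the *trivial inequalities*.

**Proof.** Let $P$ be the solution set of (1) and (2). Every clique lies in a maximal one, so each $x\in P$ satisfies $x(C)\le1$ for all cliques $C$. In particular $P\subseteq[0,1]^E$. By Lemma 2 a trace meets a clique at most once, so $P_{\mathcal T}(G)\subseteq P$.

Conversely, let $x$ be a vertex of $P$. Put $U=\{e\in E\mid x_e>0\}$ and let $T$ be the set of $\prec$-minimal elements of $U$. Then $T$ is an antichain, hence a trace. Every inequality that is tight at $x$ is tight at $\chi^T$:

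- If $x_e=0$, then $e\notin T$.
- If $x(C)=1$, let $e$ be the least element of the nonempty chain $C\cap U$. No $f\in U$ satisfies $f\prec e$, since otherwise $(C\cap U)\cup\{f\}$ would be a clique of weight $1+x_f>1$. Thus $e\in T$, and so $|C\cap T|=1$.

By Theorem 3(b), $x=\chi^T$. By Theorem 3(a), $P\subseteq P_{\mathcal T}(G)$. $\square$

## 4 Conclusion

The proof consists of one choice and one check. It dispenses with the grid, the auxiliary objective function, the two cuts and the weight exchange of [8]. Compared with the height argument, it needs no maximum chain weights, no intervals and no averaging over a family of antichains.

Compared with peeling, it keeps the choice of $T$ and drops the three steps that follow: choosing a step length $\lambda$, proving that every chain has weight at most $1-\lambda$ under $x-\lambda\chi^T$, and inducting on the support. The set $T$ never has to be compared with a chain of weight less than one. In exchange, the proof uses the two elementary facts of Theorem 3 and does not display a general point as an explicit convex combination of traces.

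The theorem, the choice of minimal elements and the principle that a vertex is determined by its tight constraints are all known. What is offered here is the shortcut obtained by combining the last two. I know of no published proof in this form, although an argument this short may be folklore. Section 3 uses only that $\prec$ is a strict partial order, so the same lines also prove Stanley's result [14] that the chain polytope of any finite poset is the convex hull of the incidence vectors of its antichains.
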